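# A SHORT PROOF OF THE KROB–VON WEIZSÄCKER THEOREM ON THE RATE OF INFORMATION GAIN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krob and von Weizsäcker proved that, for experiments with a fixed finite parameter set, exponentially equivalent information functionals and their capacities share one exponential rate. We derive this from two elementary inequalities and the triangle inequality in $L^k$. The proof uses neither optimal priors nor convergence of posterior distributions. It is uniform over all experiments and does not require that the parameter be asymptotically identifiable.

*AMS subject classification:* 62B10, 62B15, 94A17.
*Keywords:* $f$-similarity, capacity, deficiency, exponential rate.

## 1 Introduction

The distance of an experiment from complete information can be measured by the Bayes risk, the deficiency, the equivocation, or the gap between the Shannon capacity and its largest possible value. J. Krob and H. v. Weizsäcker [5] showed that these numbers have the same exponential rate along any sequence of experiments which identifies the parameter in the limit. Their main result concerns general $f$-similarities and has two parts. One compares functionals and priors ([5], theorem 5.4), and the other treats the capacity ([5], theorem 5.5).

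Independent observations have been studied by many authors. I. Vajda [9] estimated risk and information by pairwise variation distances, and E. Torgersen [8] found the rate of the deficiency, building on H. Chernoff [1]. F. Kanaya and T.S. Han [4] compared posterior entropy with error probability. For repeated observations from a finite alphabet, B. Wu, A.B. Wagner, I. Issa and G.E. Suh [10] obtained the capacity rate by the method of types; see also [6] and [7]. In the generality of [5], the original proof is the only one known to us.

Both [5] and [10] treat the capacity by following a sequence of optimal priors. They show that the equivocation tends to zero, deduce that the optimal priors eventually avoid the boundary of the simplex, and then compare priors. Our main simplification is to do without this sequence. The capacity gap is an infimum, over priors, of a sum of two nonnegative terms, and *at every prior one of the two terms is already large enough*. The existence of optimal priors ([5], lemma 2.13), the convergence theory ([5], section 4) and the identifiability assumption thus become unnecessary.

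The first part also gets shorter. The $k$-th root of a similarity is an $L^k$-norm, so the triangle inequality replaces the passage through Jensen's inequality and subsequences. Priors are compared by a single convex combination, with no extension of the functional to a cone.

Section 2 contains the definitions, and sections 3 and 4 prove one inequality each. In section 5 the two parts of the main result appear as theorems 5.1 and 5.2. We then recover the applications given in [5]. No result of the papers cited above is used in the proofs.

**Notations.** Fix $n\ge2$. Let $Prob_n$ be the simplex of probability vectors, with vertices $e_i$ and centre $\lambda_{unif}$. Vectors are ordered coordinatewise. An experiment $\mathcal E=\{P_1,\dots,P_n\}$ consists of $n$ probability measures on one measurable space. Put $Q=\sum P_i$ and $p_i=dP_i/dQ$. For a prior $\lambda\in Prob_n$ the mixture $P_\lambda=\sum\lambda_iP_i$ has density $p_\lambda=\sum\lambda_ip_i$, and the posterior $\hat\lambda$ is given by Bayes' formula
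$$p_\lambda\hat\lambda=(\lambda_1p_1,\dots,\lambda_np_n).$$
Where $p_\lambda=0$ we set $\hat\lambda=\lambda$. All functions $f,g,h$ on $Prob_n$ are nonnegative, bounded and Borel measurable.

## 2 f-Similarities

The following notions are those of [5], where the first is adapted from Györfi and Nemetz [3].

**Definition 2.1** *The* **$f$-similarity** *and the* **$f$-capacity** *of $\mathcal E$ are*
$$H_f(\mathcal E,\lambda)=\int f(\hat\lambda)\,dP_\lambda,\qquad C_f(\mathcal E)=\sup_{\mu\in Prob_n}\big(f(\mu)-H_f(\mathcal E,\mu)\big).$$
*We write $M_f=\sup f$.*

**Definition 2.2** *The function $f$ is* **exponentially dominated** *by $g$ if every $\varepsilon\in(0,1)$ admits a constant $C(\varepsilon)>0$ with $f\le C(\varepsilon)g^{1-\varepsilon}$. Domination in both directions is called* **exponential equivalence**.

For $k\in\mathbb N$ we abbreviate, suppressing $k$ and $\mathcal E$,
$$R_f(\lambda)=\sqrt[k]{H_f(\mathcal E,\lambda)}=\big\|f(\hat\lambda)^{1/k}\big\|_{L^k(P_\lambda)}.\tag{1}$$

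Throughout, $o(1)$ denotes a term which tends to $0$ as $k\to\infty$, **uniformly in the experiment and in all priors that have not been fixed**. Every statement therefore applies with $\mathcal E=\mathcal E_k$ for an arbitrary sequence $(\mathcal E_k)$. Since $H_f\le M_f$, we have for each constant $a>0$
$$R_f(\lambda)\le1+o(1),\qquad a^{1/k}R_f(\lambda)=R_f(\lambda)+o(1).\tag{2}$$

## 3 A property of concave functions on $Prob_n$

The next lemma expresses the classical fact that expected posterior uncertainty, in the sense of DeGroot [2], is concave in the prior. The case $\lambda=\lambda_{unif}$, $a=n$ is proposition 3.1 c) of [5].

**Lemma 3.1** *If $h$ is concave and the priors $\lambda,\mu$ satisfy $\mu\le a\lambda$, then $H_h(\mathcal E,\mu)\le aH_h(\mathcal E,\lambda)$.*

**Proof:** Necessarily $a\ge1$, and $a\lambda=\mu+(a-1)\nu$ for some prior $\nu$. By Bayes' formula,
$$ap_\lambda\hat\lambda=p_\mu\hat\mu+(a-1)p_\nu\hat\nu .$$
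Where $p_\lambda>0$, this makes $\hat\lambda$ a convex combination in which $\hat\mu$ has weight $p_\mu/(ap_\lambda)$. As $h$ is concave and nonnegative, $p_\mu h(\hat\mu)\le ap_\lambda h(\hat\lambda)$. Where $p_\lambda=0$, both sides vanish. Integrate with respect to $Q$. *q.e.d.*

## 4 Convergence of k-th roots

**Lemma 4.1** *If $f$ is exponentially dominated by $g$, then the numbers $d_k=\sup\,(f^{1/k}-g^{1/k})^+$ tend to $0$.*

**Proof:** Bernoulli's inequality gives $u^{1-\varepsilon}\le(1-\varepsilon)u+\varepsilon\le u+\varepsilon$ for $u\ge0$. Hence
$$f^{1/k}\le C(\varepsilon)^{1/k}\,(g^{1/k}+\varepsilon).$$
Since $C(\varepsilon)^{1/k}\to1$ and $g$ is bounded, $\limsup d_k\le\varepsilon$ for every $\varepsilon\in(0,1)$. *q.e.d.*

## 5 Comparing exponential rates

We begin with theorem 5.4 of [5], in uniform form and with a one-sided condition on the priors.

**Theorem 5.1** *Let $f$ be exponentially dominated by $g$.*

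*a) We have $\sqrt[k]{H_f(\mathcal E,\lambda)}\le\sqrt[k]{H_g(\mathcal E,\lambda)}+o(1)$.*

*b) Suppose that $f$ or $g$ is exponentially equivalent to a concave function, and fix $a>0$. Then, uniformly over all pairs of priors with $\mu\le a\lambda$,*
$$\sqrt[k]{H_f(\mathcal E,\mu)}\le\sqrt[k]{H_g(\mathcal E,\lambda)}+o(1).$$

*c) For any sequence $(\mathcal E_k)$, the existence and the value of $\lim_k\sqrt[k]{H_f(\mathcal E_k,\lambda)}$ are unaffected when $f$ is replaced by an exponentially equivalent function. If $f$ is exponentially equivalent to a concave function, they are also the same for all strictly positive $\lambda$.*

**Proof:** a) We have $f^{1/k}\le g^{1/k}+d_k$. By (1) and the triangle inequality, $R_f(\lambda)\le R_g(\lambda)+d_k$. Now use lemma 4.1.

b) Let $h$ be the concave function. In either case a) gives $R_f\le R_h+o(1)$ and $R_h\le R_g+o(1)$ at all priors. By lemma 3.1 and (2),
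$$R_f(\mu)\le R_h(\mu)+o(1)\le a^{1/k}R_h(\lambda)+o(1)\le R_g(\lambda)+o(1).$$

c) Apply a), respectively b) with $g=f$, in both directions. *q.e.d.*

Next comes theorem 5.5 of [5]. Two of its hypotheses, asymptotic identifiability and $f(e_i)=0$, are not needed.

**Theorem 5.2** *Let $f$ be continuous and exponentially equivalent to a concave function, and let $f<M_f$ on the boundary of the simplex $Prob_n$. Then for each fixed strictly positive prior $\lambda$,*
$$\sqrt[k]{M_f-C_f(\mathcal E)}=\sqrt[k]{H_f(\mathcal E,\lambda)}+o(1).$$

**Proof:** By definition,
$$M_f-C_f(\mathcal E)=\inf_\mu G(\mu),\qquad G(\mu)=\big(M_f-f(\mu)\big)+H_f(\mathcal E,\mu).$$
If $\mu$ maximizes $f$, then $G(\mu)^{1/k}=R_f(\mu)\le R_f(\lambda)+o(1)$, by theorem 5.1 b) with $a=1/\min_i\lambda_i$. This proves "$\le$".

The function $\mu\mapsto\max\{M_f-f(\mu),\ \min_i\mu_i\}$ is continuous and positive on $Prob_n$, so it has a minimum $\eta>0$, depending only on $f$. Each prior $\mu$ therefore falls under one of two cases.

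- If $M_f-f(\mu)\ge\eta$, then $G(\mu)^{1/k}\ge\eta^{1/k}\ge R_f(\lambda)-o(1)$ by (2).
- If $\min_i\mu_i\ge\eta$, then $\lambda\le\mu/\eta$, so $G(\mu)^{1/k}\ge R_f(\mu)\ge R_f(\lambda)-o(1)$ by theorem 5.1 b).

Both errors are uniform in $\mu$ and $\mathcal E$. Taking the infimum over $\mu$ proves "$\ge$". *q.e.d.*

This completes the proof of the main result. We turn to its two applications, corollaries 5.6 and 5.7 of [5]. Put
$$s(z)=-\sum_i z_i\log z_i,\qquad b(z)=1-\max_iz_i.$$
Both functions are concave. The number $C_s$ is the Shannon capacity, and $H_b$ is the Bayes risk for $0$–$1$ loss. The deficiency with respect to a completely informative experiment $\mathcal M_a$ is
$$\delta(\mathcal E,\mathcal M_a)=\inf_K\max_i\tfrac12\|P_iK-e_i\|_1=\inf_K\max_i\int(1-K_i)\,dP_i,$$
where $K$ ranges over the measurable maps from the sample space to $Prob_n$. The normalizing factor $\frac12$ has no effect on rates.

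**Corollary 5.3** *Let $f$ be continuous and exponentially equivalent to the entropy $s$, and fix a strictly positive prior $\lambda$. Then the $k$-th roots of*
$$H_f(\mathcal E,\lambda),\qquad H_b(\mathcal E,\lambda),\qquad\delta(\mathcal E,\mathcal M_a),\qquad W(\mathcal E)=\max_{i<j}\big(2-\|P_i-P_j\|_1\big)$$
*differ by $o(1)$. If $f<M_f$ on the boundary of the simplex, as is true for $f=s$, then $M_f-C_f(\mathcal E)$ may be added to the list. In particular, if one of these roots converges along a sequence $(\mathcal E_k)$, then all converge to the same limit.*

The boundary condition is not repeated in corollary 5.6 of [5], but the example at the end shows that it is needed there.

**Proof:** We have $s(z)\ge-\log\max_iz_i\ge b(z)$. For an upper bound, apply $-t\log t\le1-t$ to one largest coordinate of $z$. Apply $-t\log t\le t^{1-\varepsilon}/\varepsilon$ to the others, each of which is at most $b(z)$. This gives
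$$b\le s\le(n/\varepsilon)\,b^{1-\varepsilon}.$$
By theorem 5.1, the numbers $R_f(\lambda)$, $R_s(\lambda)$, $R_b(\lambda)$ and $R_b(\lambda_{unif})$ agree up to $o(1)$. Theorem 5.2 takes care of the capacity.

By (2), it remains to compare $\delta$ and $W$, up to constant factors, with
$$B=nH_b(\mathcal E,\lambda_{unif})=\int\Big(\sum_ip_i-\max_ip_i\Big)\,dQ .$$
These comparisons are standard, cf. [9]. The $n$ errors $\int(1-K_i)\,dP_i$ have sum at least $B$, with equality for a maximum likelihood rule. Hence $B/n\le\delta\le B$. The integrand of $B$ lies between $\max_{i<j}\min(p_i,p_j)$ and $\sum_{i<j}\min(p_i,p_j)$. Since $2\int\min(p_i,p_j)\,dQ=2-\|P_i-P_j\|_1$, we get $W\le2B\le\binom n2W$. *q.e.d.*

**Corollary 5.4** *For the product experiments $\mathcal E^k=\{P_1^k,\dots,P_n^k\}$,*
$$\lim_{k\to\infty}\sqrt[k]{\log n-C_s(\mathcal E^k)}=\max_{i\ne j}\ \inf_{0<t<1}\int p_i^tp_j^{1-t}\,dQ .$$

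**Proof:** Fix $i\ne j$ and write $p=p_i$, $q=p_j$. By corollary 5.3 it suffices to know that
$$w_k=\int\min(p^{\otimes k},q^{\otimes k})\,dQ^k\quad\text{satisfies}\quad\sqrt[k]{w_k}\to\rho=\inf_{0<t<1}\int p^tq^{1-t}\,dQ .$$
This is Chernoff's theorem [1], which [5] quotes at this point. For completeness we recall the usual proof by exponential tilting.

The inequality $\min(u,v)\le u^tv^{1-t}$ gives $w_k\le\rho^k$, so we may assume $\rho>0$. On $A=\{pq>0\}$ put $L=\log(p/q)$. Take $m$ so large that $A_m=A\cap\{|L|\le m\}$ has positive measure. Let $t$ minimize $\varphi_m(t)=\int_{A_m}qe^{tL}\,dQ$ on $[0,1]$, and let $T$ be the probability measure with density $1_{A_m}qe^{tL}/\varphi_m(t)$.

The mean of $L$ under $T$ is $\ell=\varphi_m'(t)/\varphi_m(t)$, so minimality gives $(1-t)\ell\ge0$ and $-t\ell\ge0$. By Chebyshev's inequality, $S=L(x_1)+\dots+L(x_k)$ lies within $2m\sqrt k$ of $k\ell$ with $T^k$-probability at least $\frac34$. Therefore
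$$w_k\ge\varphi_m(t)^k\int\min\big(e^{(1-t)S},e^{-tS}\big)\,dT^k\ge\tfrac34\,\varphi_m(t)^k\,e^{-2m\sqrt k}.$$
Since $p,q\le1$ almost everywhere, $\varphi_m\ge\rho-Q(A\setminus A_m)$ on $(0,1)$, and by continuity on $[0,1]$. Thus $\liminf_k\sqrt[k]{w_k}\ge\rho-Q(A\setminus A_m)$. Let $m\to\infty$. *q.e.d.*

**Example.** The boundary condition cannot be dropped from theorem 5.2 or corollary 5.3, even for identifiable product experiments. Take $n=3$ and $f(z)=b(z)+\min(z_1,z_2)$. Then $b\le f\le2b$, so $f$ is exponentially equivalent to the entropy. Its maximum $M_f=1$ is attained at the boundary point $\mu=(\frac12,\frac12,0)$.

On $\{0,1\}$ let $P_1,P_2$ be the two point masses and let $P_3$ be uniform. Then $H_f(\mathcal E^k,\mu)=0$, so $M_f-C_f(\mathcal E^k)=0$ for every $k$. On the other hand $W(\mathcal E^k)=2^{1-k}$, whose $k$-th root tends to $\frac12$.

## References

[1] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 23:493–507, 1952.

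[2] M.H. DeGroot. Uncertainty, information, and sequential experiments. *Ann. Math. Statist.*, 33:404–419, 1962.

[3] L. Györfi and T. Nemetz. $f$-dissimilarity: A generalization of the affinity of several distributions. *Ann. Inst. Statist. Math.*, 30, Part A:105–113, 1978.

[4] F. Kanaya and T.S. Han. The asymptotics of posterior entropy and error probability for Bayesian estimation. *IEEE Trans. Inform. Theory*, 41:1988–1992, 1995.

[5] J. Krob and H. v. Weizsäcker. On the rate of information gain in experiments with a finite parameter set. *Statistics & Decisions*, 15, 1997.

[6] V.A. Rameshwar and N. Weinberger. Information rates over multi-view channels. arXiv:2405.07264, 2024.

[7] S. Taylor, P.K. Vippathalla and J.P. Coon. The asymptotic behavior of information leakage metrics. *IEEE Trans. Inform. Theory*, 72:811–831, 2026.

[8] E.N. Torgersen. Measures of information based on comparison with total information and with total ignorance. *Ann. Statist.*, 9:638–657, 1981.

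[9] I. Vajda. On the statistical decision problems with finite parameter space. *Kybernetika*, 3(5), 1967.

[10] B. Wu, A.B. Wagner, I. Issa and G.E. Suh. Strong asymptotic composition theorems for mutual information measures. *IEEE Trans. Inform. Theory*, 70:3049–3058, 2024. Preprint version arXiv:2005.06033.
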